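# Optimal Sequential Detection of Sparse Changes with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential change-point detection on $N$ independent data streams when the stopping rule can carry only $M$ bits from one time step to the next. The pre-change and post-change distributions are fixed and known. Their likelihood ratio obeys a tail condition that holds for normal mean shifts and for Poisson and binomial changes. The memory, the minimum number of affected streams and the logarithm of the average run length scale as powers of $N$. In the interior of the domain where the delay is logarithmic, we determine the minimax delay over all $M$-bit rules up to a bounded number of observations. For normal mean shifts and $M=N^m$, the leading term is given by the Donoho–Ingster–Jin constant with the false alarm exponent raised by $1-m$. At moderate sparsity, order $N$ bits are necessary and sufficient to come within a bounded number of observations of the unrestricted optimum. We also find the exponent of the minimax delay in all domains, and its leading constant in two of the polynomial ones.

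## I. Introduction

Suppose that $N$ data streams are monitored, and that at an unknown time an unknown proportion $\epsilon$ of them change distribution. A stopping rule should react quickly, while its average run length (ARL) in the absence of a change is at least $\gamma$. When $N$ is large, the storage used by the rule is also a concern. We ask how the smallest possible delay depends on it.

Mei (2010) sums the CUSUM scores of the streams, so that one number is stored per stream. Xie and Siegmund (2013) obtain shorter delays for sparse changes from a mixture likelihood ratio, at the price of storing a window of partial sums for each stream.

Chan (2017) developed the optimality theory for a normal mean shift $\Delta$, with $\epsilon\sim N^{-\beta}$ and $\log\gamma\sim N^\zeta$. Detection is immediate when $\beta<(1-\zeta)/2$. When $(1-\zeta)/2<\beta<1-\zeta$, the optimal delay is asymptotic to $2\Delta^{-2}\rho_Z(\beta,\zeta)\log N$. Here $\rho_Z$ is the extension by Chan and Walther (2015) of the constant of Ingster (1997) and Donoho and Jin (2004).

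Huang (2023) built a stopping rule from the sparsity likelihood score of Hu et al. (2023). That paper gives the delay $2\Delta^{-2}V^{-1}\log\gamma$ for a very small number $V$ of affected streams, and applies the rule numerically to Poisson and binomial data. Gong, Kipnis and Xie (2024) treat heteroscedastic normal changes by higher criticism. All these rules keep information on every stream. Both Chan and Huang remark that the economy of Mei's recursion comes with a loss of information, which raises the question of how much loss a given economy forces.

Storage has been studied for particular detectors, such as those of Cao et al. (2015) and Chen, Wang and Samworth (2022). Lower bounds for all algorithms with limited memory or communication were obtained for sparse problems by Shamir (2014), Steinhardt and Duchi (2015) and Braverman et al. (2016). The result closest to ours is that of Garg et al. (2026), on testing for a normal mean with at least $V$ nonzero coordinates from $k$ observations. For one pass and a fixed shift it reads $Mk\ge cN^{0.99}/V^2$. It extends to several passes and is nearly tight for logarithmic memory, but it gives no information when $M\ge N/V^2$.

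We solve the finite-memory problem in the logarithmic domain up to an additive constant, for known distributions satisfying the tail condition (2.1). The lower bound applies to every way of using $M$ bits, and an explicit rule attains it. We also obtain the exponent of the delay throughout the scaling (2.3). In particular, at extreme sparsity we find the power of $N$ at which the memory becomes sufficient for the delay in Huang (2023).

Section II sets up the model. Section III states the lower bounds and Section IV the matching rule. Section V gives the memory thresholds and works out normal and non-normal models. The proofs are in the Appendix.

## II. Model and assumption

The observations $X_t^n$, $1\le n\le N$, $t\ge1$, are independent. The law of $X^n_t$ is $Q$ if $n\in\mathcal N$ and $t\ge\nu$, and is $P$ otherwise. The laws $P\ne Q$ are known, mutually absolutely continuous and do not depend on $N$. Let
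$$\Lambda=\frac{dQ}{dP},\qquad \psi(\alpha)=\log E_P\Lambda^\alpha,\qquad I=E_Q\log\Lambda,\qquad \chi^2=E_P(\Lambda-1)^2 .$$

The p-value of an observation $x$ is $p=P\{\Lambda>\Lambda(x)\}+\xi P\{\Lambda=\Lambda(x)\}$, with $\xi$ an independent Uniform$(0,1)$ variable. It is uniform under $P$. Almost surely $\Lambda(x)=\lambda(p)$ for a nonincreasing function $\lambda$, which is the density of $p$ under $Q$. We assume that for some $0\le\kappa<1/2$,
$$\lambda(u)=u^{-\kappa+o(1)}\quad\text{as }u\downarrow0. \tag{2.1}$$
This holds with $\kappa=0$ whenever $\Lambda$ has finite moments of all positive orders.

Write $X_t=(X_t^1,\dots,X_t^N)$. An *$M$-bit rule* has a fixed initial state and the updates
$$W_t=g_t(W_{t-1},X_t,U)\in\{0,1\}^M\cup\{\mathrm{stop}\},$$
where the state "stop" is absorbing and $T$ is the time at which it is entered. The maps $g_t$ are arbitrary measurable maps, and $U$ is a random element independent of the data. Thus computation, the clock and randomness are free. The case $M=\infty$ means an unrestricted stopping rule.

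Subject to $\mathrm{ARL}(T)=E_\infty T\ge\gamma$, we minimize
$$D_N^{(V)}(T)=\sup_{\nu\ge1}\ \max_{\#\mathcal N\ge V}E_{\nu,\mathcal N}(T-\nu+1\mid T\ge\nu). \tag{2.2}$$
This is the criterion of Huang (2023), except that at least $V$ streams are affected rather than exactly $V$.

Put $\epsilon=V/N$, $h=\log\gamma$ and $M_0=\min(M,N)$. We let $N\to\infty$ with $\gamma\ge N^2$ and
$$\epsilon=N^{-\beta+o(1)},\qquad h=N^{\zeta+o(1)},\qquad M_0=N^{m+o(1)}, \tag{2.3}$$
where $0<\beta<1$, $\zeta\ge0$ and $0<m\le1$.

## III. Detection delay lower bound

Let $\omega(x)=x^2/(1+x)$, let $\Lambda_1,\Lambda_2,\dots$ be independent copies of $\Lambda$ under $P$, and set
$$F_j(x)=E\,\omega(\epsilon x\Lambda_1\cdots\Lambda_j),\qquad j\ge0 .$$
With unlimited memory, $NF_k(1)$ measures the evidence available after $k$ observations. It is a version of the Hellinger criterion for sparse mixtures in Cai and Wu (2014).

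Listing a fraction $u$ of a panel of streams costs of order $u\log(e/u)$ bits per stream of the panel. Let $u_0\in(0,1]$ solve $Nu_0\log(e/u_0)=M_0$, and define
$$\Gamma(F)=\max_{u_0\le u\le1}\ \frac{M_0}{u\log(e/u)}\int_0^uF(\lambda(p))\,dp, \tag{3.1}$$
$$J_k=\Gamma(F_{k-1}),\qquad k_*=\min\{k\ge1:J_k\ge\log\gamma\}. \tag{3.2}$$
So $J_k$ counts only the streams whose first p-value is at most $u$, in a panel of the size that the memory allows.

Let $b=\beta-\kappa(1-m)$. The *logarithmic domain* is
$$1-2\beta<\zeta<m-b, \tag{3.3}$$
and on it we put
$$\rho=\max_{1<\alpha\le2}\frac{\alpha b-m+\zeta}{\psi(\alpha)}. \tag{3.4}$$
For all values of the exponents, let
$$d_1=\zeta+2\beta-1,\qquad d_2=\max\Big\{\zeta+\beta-1,\ \zeta-m,\ \frac{\zeta+b-m}2,\ b-m\Big\},$$
and $d=\max\{0,\min(d_1,d_2)\}$.

**Theorem 1.** *Assume (2.1), (2.3) and $\gamma\ge N^2$. The following hold uniformly over $M$-bit rules $T$ with $\mathrm{ARL}(T)\ge\gamma$.*

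*(a) Under (3.3), $k_*\sim\rho\log N$ with $\rho>0$, and*
$$D_N^{(V)}(T)\ge k_*-O(1).$$

*(b) $D_N^{(V)}(T)\ge N^{d-o(1)}$.*

*(c) If $\zeta>0$ and $0<d_1<d_2$, then $D_N^{(V)}(T)\ge[1-o(1)]\,2h/(N\epsilon^2\chi^2)$.*

*(d) If $\beta>1-\zeta$, then $D_N^{(V)}(T)\ge[1-o(1)]\,h/(VI)$.*

Part (d) is the classical bound of Lorden (1971), included for completeness. For the other parts we compare the true model with one in which the affected set is redrawn at every time step. A rule can outperform simple pooling of the streams only by noticing that the same streams stay affected. Lemma 2 shows that the Kullback–Leibler information it collects on this point in $k$ steps is at most a constant times $\sum_{j<k}(k-j)J_j$.

## IV. Optimal detection using screened likelihood scores

Let $h'=h+3\log N$ and fix a screening level $u\in[u_0,1]$. The rule $T_u$ runs three kinds of tests and stops at the first alarm. Each test uses fresh randomization and only the observations from its launch onward.

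### A. Screening tests

These are used when $\zeta<m$, and one is launched at every time $s$. They discard unpromising streams, as in the distilled sensing of Haupt, Castro and Nowak (2011).

Let $r=\lfloor c_0M_0/(u\log(e/u))\rfloor$, where $c_0\in(0,1]$ is a small constant depending only on $P$ and $Q$. Let $q\in[N,2N]$ be prime. Draw $\xi_1\ne0$ and $\xi_2$ independently and uniformly modulo $q$. The *panel* consists of the streams $n$ with $(\xi_1n+\xi_2)\bmod q<r$, as in Carter and Wegman (1979). It has at most $r$ members.

At age $0$, a panel stream is put on the list if $p_s^n\le u$ and $\Lambda(X_s^n)\ge1$. It receives the values $a^n=\lfloor\log\Lambda(X^n_s)\rfloor$ and $S_0^n=0$. At age $j=1,\dots,\lceil\log^2N\rceil$, each listed stream is updated by
$$S_j^n=S^n_{j-1}+2^{-j}\lfloor2^j\log\Lambda(X^n_{s+j})\rfloor,$$
and is removed for good if $S_j^n<0$.

Put $\varrho=E_P\sqrt\Lambda<1$. An alarm is raised at age $j\geq 0$ if
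$$\sum_{n\text{ listed}}\big[1+S_j^n+(a^n+\log u)^+\big]>\Theta_j:=8ru\varrho^j+2h'. \tag{4.1}$$
This alarm keeps the memory bounded.

For $\theta\in\{1/N,2/N,\dots,1\}$, give a listed stream the score
$$\sigma^n=\frac{\theta e^{a^n+S_j^n}}{1+\theta e^{a^n+S^n_j}},$$
and give the other panel streams the score $0$. Let $\mu_0$ and $\mu_1$, which depend on $j$ and $\theta$, be the mean scores of an unaffected and an affected panel stream. An alarm is also raised at age $j$ if for some $\theta$,
$$\sum_{n\in\text{panel}}(\sigma^n-\mu_0)\ge\sqrt{2h'r\theta\mu_1}+h'. \tag{4.2}$$

### B. Pooled tests and watch-list tests

Following Lai (1995), we use the geometrically spaced window sizes
$$\mathcal K=\{\lceil(1+1/\log N)^j\rceil:j\ge0\}\cap[1,(Nh)^3].$$
For each $k\in\mathcal K$, the next two tests are launched every $\lceil k/\log N\rceil$ steps and last $k$ steps.

The *pooled test* sums $\log[1+\theta_k(\Lambda(X^n_t)-1)]$ over all streams and all $k$ times, where $\theta_k=\min\{1/2,\sqrt{2h'/(kN\chi^2)}\}$. It raises an alarm if the total is at least $h'$.

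For the *watch-list test*, let
$$B=\lfloor M_0/\log^5N\rfloor,\qquad l=\lceil\log^2N\rceil,\qquad R=\Big\lfloor\frac{k}{(l+1)\log N}\Big\rfloor .$$
The test begins with $R$ rounds of $l+1$ steps. In the first step of a round, the streams with p-value at most $B/(4N)$ are *flagged*. They are followed for the rest of the round, except that only the first $B$ are followed if there are more. A stream *passes* if its sum of $\log\Lambda$ over these $l$ steps is at least $lI/2$. Followed streams that pass join the watch list, until it has $B$ members. After the last round, the test sums $\log\Lambda$ over the watch list and the remaining steps. It raises an alarm if the total is at least $h'$.

In these two tests each summand is rounded down to a multiple of $1/\Omega$, where $\Omega=\lceil Nh\rceil^4$. A summand exceeding $\Omega$ in absolute value is replaced by $-\infty$.

**Theorem 2.** *Assume (2.1), (2.3) and $\gamma\ge N^2$. For large $N$ and every $u\in[u_0,1]$, $T_u$ is an $M$-bit rule with $\mathrm{ARL}(T_u)\ge\gamma$.*

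*(a) Under (3.3), $u$ can be chosen so that*
$$D_N^{(V)}(T_u)\le k_*+O(1).$$

*For every choice of $u$:*

*(b) $D_N^{(V)}(T_u)\le N^{d+o(1)}$, and $D_N^{(V)}(T_u)\to1$ if $d_1<0$.*

*(c) If $\zeta>0$ and $d_1>0$, then $D_N^{(V)}(T_u)\le[1+o(1)]\,2h/(N\epsilon^2\chi^2)$.*

*(d) If $m>1-\beta$ and $(1-\kappa)(1-m)<\zeta+\beta-1$, then $D_N^{(V)}(T_u)\le[1+o(1)]\,h/(VI)$.*

The rule depends on $V$ only through the choice of $u$ in (a). In the domain of Theorem 1(c), the pooled tests alone are first-order optimal, so $N^m$ bits do no better to first order than a power of $\log N$. When $d>0$ is determined by one of the last three terms of $d_2$, we obtain the exponent of the delay but not its constant.

## V. Memory thresholds and examples

Let $D^*_M$ be the infimum of (2.2) over $M$-bit rules with ARL at least $\gamma$. The assumptions of Section II remain in force.

**Corollary 1.** *(a) Let $(1-\zeta)/2<\beta<1-\zeta$. Then $D_M^*\sim D^*_\infty$ if and only if $m=1$. Moreover $D_M^*=D_\infty^*+O(1)$ if and only if $\liminf M/N>0$.*

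*(b) Let $\beta>1-\zeta$ and*
$$m_*=\max\Big\{1-\beta,\ 1-\frac{\zeta+\beta-1}{1-\kappa}\Big\}<1 .$$
*If $m>m_*$, then $D_M^*\sim D_\infty^*\sim h/(VI)$. If $m<m_*$, then $D^*_M/D^*_\infty$ grows as a positive power of $N$.*

First-order optimality therefore demands more memory at moderate sparsity than for either dense or extremely sparse changes.

### A. Normal model

Let $P=N(0,1)$ and $Q=N(\Delta,1)$. Then $\kappa=0$, $I=\Delta^2/2$ and $\chi^2=e^{\Delta^2}-1$. Recall that
$$\rho_Z(\beta,\zeta)=\begin{cases}\beta-\frac{1-\zeta}2,&\beta\le\frac34(1-\zeta),\\ (\sqrt{1-\zeta}-\sqrt{1-\zeta-\beta})^2,&\beta>\frac34(1-\zeta).\end{cases}$$
Define
$$a=\log\frac{M_0}{h\log(eN/M_0)},\qquad a'=a-\tfrac12\log\log N,\qquad y=\log\frac1\epsilon-|\Delta|\sqrt{2\log\frac N{M_0}} .$$

**Corollary 2.** *In the normal model, let $(1-\zeta)/2<\beta<m-\zeta$. Then*
$$D_M^*\sim2\Delta^{-2}\rho_Z(\beta,\zeta+1-m)\log N.$$
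*More precisely,*
$$D_M^*=\begin{cases}\Delta^{-2}(2y-a)+O(1),&\beta<\frac34(m-\zeta),\\[2pt] 2\Delta^{-2}\big(\sqrt{a'}-\sqrt{a'-y}\big)^2+O(1),&\beta>\frac34(m-\zeta).\end{cases}$$
*The rule $T_{u_0}$, which does not depend on $V$, has delay $D^*_M+O(1)$.*

### B. Non-normal models

For a change of Poisson mean from $\Delta_0$ to $\Delta_1$, we have $\kappa=0$, and (3.4) applies with
$$\psi(\alpha)=\Delta_1^\alpha\Delta_0^{1-\alpha}-\alpha\Delta_1+(\alpha-1)\Delta_0 .$$
For a change from Binomial$(n_0,p_0)$ to Binomial$(n_0,p_1)$, we have $\kappa=0$ and
$$\psi(\alpha)=n_0\log\big[p_1^\alpha p_0^{1-\alpha}+(1-p_1)^\alpha(1-p_0)^{1-\alpha}\big].$$
For a change from $N(0,1)$ to $N(0,v)$ with $1<v<2$, we have $\kappa=1-1/v$. In this last case $b<\beta$ when $m<1$, so screening by the first p-value improves even the leading constant of the delay.

## Appendix A. Proof of Theorem 1

The letters $c$ and $C$ denote positive constants. In Lemmas 1 and 2 they depend only on $P$ and $Q$. Elsewhere they may also depend on $\beta,\zeta,m$ and on a fixed small $\eta>0$. We write $\asymp$ for equality up to such constants and $\mathcal I$ for mutual information. Let $H(x)=x\log x-x+1$.

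Call $F:[0,\infty)\to[0,\infty)$ *admissible* if it is convex, $F(0)=0$ and $F(x)/x^2$ is nonincreasing. Then $F(x)/x$ is nondecreasing, and
$$F(x)\le F(z)(1+x^2/z^2),\qquad z>0. \tag{A.1}$$
The functions $F_j$, $x$ and $x\log(1+x)$ are admissible. By Jensen's inequality, $F_{j+1}(x)=E_PF_j(x\Lambda)\ge F_j(x)$.

The average $u^{-1}\int_0^uF(\lambda)$ is nonincreasing in $u$, and it is at least $F(\lambda(u))$ and at least $F(1)$. Hence
$$N\int_0^{u_0}F(\lambda)\le\Gamma(F)\le N\log(e/u_0)\int_0^{u_0}F(\lambda), \tag{A.2}$$
$$M_0F(1)\le\Gamma(F),\qquad M_0F(\lambda(p))\le\Gamma(F)\log(e/p)\quad(p\ge u_0). \tag{A.3}$$
Also $u_0=N^{m-1+o(1)}$, and (2.1) gives, for fixed $\alpha\in[1,2]$,
$$\int_0^u\lambda^\alpha=u^{1-\alpha\kappa}N^{o(1)}\qquad(N^{-C}\le u\le1). \tag{A.4}$$

The first lemma limits what one memory update can learn about individual streams.

**Lemma 1.** *Let $F$ be admissible and $\tilde F(x)=\min\{F(1)x^2,F(|x|)\}$. Let $X^1,\dots,X^N$ be independent, with $X^n\sim P$ for $n\notin\mathcal A$. Let $W$ be a function of them, taking at most $2^M+1$ values if $M<N$. Then $\ell^n=E[\Lambda(X^n)\mid W]$ satisfies*
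$$\sum_{n\notin\mathcal A}E\tilde F(\ell^n-1)\le C\,\Gamma(F).$$

*Proof.* If $M\ge N$, Jensen's inequality gives $EF(|\ell^n-1|)\le EF(\ell^n)+F(1)\le2\Gamma(F)/N$.

Let $M<N$. Let $f$ be the conditional density of the p-value of $X^n$ given $W$, and put $\delta_n=\int_0^1H(f)$. Independence gives
$$\sum_{n\notin\mathcal A}E\delta_n\le\sum_n\mathcal I(X^n;W)\le\log(2^M+1)\le2M. \tag{A.5}$$
By (2.1) we can fix $\iota>0$ with $\int_0^1p^{-\iota}\lambda^2<\infty$. Write $\ell^n-1=\int(f-1)\lambda=y_1+y_2+y_3$, where $y_i$ is the integral over $G_i$ and
$$G_1=\{p\le u_0\},\quad G_2=\{p>u_0,\ f\le2p^{-\iota}\},\quad G_3=\{p>u_0,\ f>2p^{-\iota}\}.$$

First, $|y_1|\le\max(\int_{G_1}f\lambda,\int_{G_1}\lambda)$. Since $Ef(p)=1$, Jensen's inequality and (A.2) give $EF(|y_1|)\le2\Gamma(F)/N$.

Second, $H(x)\ge(\sqrt x-1)^2\ge(x-1)^2/[2(x+1)]$. By the Cauchy–Schwarz inequality,
$$y_2^2\le\int\frac{(f-1)^2}{f+1}\cdot\int3p^{-\iota}\lambda^2\le C\delta_n .$$

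Third, on $G_3$ we have $f>2$ and $\log(e/p)\le1+\iota^{-1}\log f$, so $f\log(e/p)\le CH(f)$. Since $0\le y_3\le\int_{G_3}f\lambda$, Jensen's inequality and (A.3) give
$$F(y_3)\le\int_{G_3}fF(\lambda)\le C\,\Gamma(F)\,\delta_n/M .$$

Finally $\tilde F(y_1+y_2+y_3)\le9\sum_i\tilde F(y_i)$. Sum over $n$, and use (A.5) and $MF(1)\le\Gamma(F)$. ∎

We now fix a rule and a time $\nu$, condition on $T\ge\nu$, and relabel time so that $\nu=1$. Let $\Pi_t=(U,W_0,\dots,W_t)$. If $M=\infty$, take $W_t$ to be all the observations so far. We use three probability measures.

1. Under $\mathsf P_{\mathcal A}$, the affected set is the fixed set $\mathcal A$.
2. Under $\mathsf P$, the affected set $\mathcal N$ is drawn once, each stream being included independently with probability $\epsilon$.
3. Under $\bar{\mathsf P}$, it is redrawn at every step. The $X^n_t$, $t\ge1$, are then i.i.d. with law $P_\epsilon=(1-\epsilon)P+\epsilon Q$.

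Under all of them $\Pi_0$ has the same law, and is independent of the affected sets and of $X_1,X_2,\dots$. Let $K_k$ be the Kullback–Leibler divergence of $\mathsf P$ from $\bar{\mathsf P}$ on $\sigma(\Pi_k)$.

**Lemma 2.** *Let $\epsilon\le1/2$. Then*

*(a) $K_k\le C\sum_{j=1}^{k-1}(k-j)J_j$;*

*(b) $K_k\le4kM$;*

*(c) $\mathsf P(A)\le2\bar{\mathsf P}(A)+Ck\epsilon\,\Gamma(x\log(1+x))$ for every $A\in\sigma(\Pi_k)$.*

The reduction to one stream in (a) follows the direct-sum method of Bar-Yossef et al. (2004) and Braverman et al. (2016). The later steps are what preserve the exact growth rate of the evidence.

*Proof of (a). Step 1: reduction to one stream.* Under $\mathsf P$, $X_t$ has marginal law $P_\epsilon^N$. The chain rule and data processing give $K_k\le\sum_{t=0}^{k-1}\mathcal I(X_{t+1};\Pi_t)$.

Given $\mathcal N\setminus\{n\}$, the variables $X^i_{t+1}$, $i\ne n$, are independent of $(X_{t+1}^n,\Pi_t)$. The chain rule over the streams therefore gives
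$$\mathcal I(X_{t+1};\Pi_t)\le\sum_n\mathcal I\big(X_{t+1}^n;\Pi_t,\mathcal N\setminus\{n\}\big).$$

For $n\notin\mathcal A$, let $L_t^n$ be the density of $\mathsf P_{\mathcal A\cup\{n\}}$ with respect to $\mathsf P_{\mathcal A}$ on $\sigma(\Pi_t)$. Given $\mathcal N\setminus\{n\}=\mathcal A$, the density of $\Pi_t$ with respect to $\mathsf P_{\mathcal A}$ is $1-\epsilon+\epsilon L^n_t$. Given also $\Pi_t$, the law of $X^n_{t+1}$ is $P_\pi$, where $\pi=\epsilon L_t^n/(1-\epsilon+\epsilon L^n_t)$. The divergence of $P_\pi$ from $P_\epsilon$ is at most the chi-squared divergence, and so at most $\chi^2(\pi-\epsilon)^2/(1-\epsilon)$. Averaging yields
$$\mathcal I(X_{t+1};\Pi_t)\le\chi^2\max_{\mathcal A}\sum_{n\notin\mathcal A}\mathsf E_{\mathcal A}\,g(L_t^n),\qquad g(L)=\frac{\epsilon^2(L-1)^2}{1-\epsilon+\epsilon L}. \tag{A.6}$$

*Step 2: until the odds on the stream double.* Fix $\mathcal A$, $n$ and $t$, work under $\mathsf P_{\mathcal A}$, and drop the index $n$. For a fixed affected set, $X_s$ is independent of $\Pi_{s-1}$. Hence
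$$L_s=\ell_1\cdots\ell_s,\qquad \ell_s=E[\Lambda(X_s^n)\mid\Pi_s].$$
Let $\tau=\inf\{s:L_s>2\}$. With $Z_j=\epsilon\Lambda_1\cdots\Lambda_j$, define
$$\phi_j(x)=\frac{x^2F_j(1+|x|)}{(1+|x|)^2}=E\frac{Z_j^2x^2}{1+Z_j+Z_j|x|}=E\Big[(1+Z_j)\,\omega\Big(\frac{Z_j|x|}{1+Z_j}\Big)\Big].$$
The first form shows that $\phi_j\le\phi_{j+1}$. The second shows that $\phi_j\le\tilde F_j$ and $\phi_j(2x)\le4\phi_j(x)$. The third shows that $\phi_j'$ is concave and nondecreasing on $[0,\infty)$, with $\phi_j'(0)=0$.

It follows that $|\phi_j'(x+v)-\phi_j'(x)|\le2\phi_j'(|v|)$. Integration gives
$$\phi_j(x+v)\le\phi_j(x)+\phi_j'(x)v+2\phi_j(v), \tag{A.7}$$
the inequality behind the martingale bound of Topchii and Vatutin (1997).

Put $Y_s=\phi_{t-(s\wedge\tau)}(L_{s\wedge\tau}-1)$ for $0\le s\le t$, so that $Y_0=0$. On $\{\tau\ge s\}$ the increment $L_{s-1}(\ell_s-1)$ has conditional mean zero and modulus at most $2|\ell_s-1|$. By (A.7) and $\phi_{t-s}\le\phi_{t-s+1}$,
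$$EY_t\le8\sum_{s=1}^tE\tilde F_{t-s}(\ell_s-1). \tag{A.8}$$

*Step 3: after the odds double.* On $\{\tau>t\}$ we have $g(L_t)\le4\phi_0(L_t-1)=4Y_t$.

For all $L\ge0$ we have $g(L)\le3F_0(1)+2F_0(L)$. Jensen's inequality gives $E[F_j(L_s)\mid\Pi_{s-1}]\le F_{j+1}(L_{s-1})$. Hence on $\{\tau=s\}$, for $s\le t$,
$$E[g(L_t)\mid\Pi_s]\le5F_{t-s}(L_s)\le20\,\phi_{t-s}(L_s-1)=20Y_t .$$
Thus $Eg(L_t)\le20EY_t$. Sum (A.8) over $n\notin\mathcal A$, and apply Lemma 1 conditionally on $\Pi_{s-1}$. The right side of (A.6) is then at most $C\sum_{j=1}^tJ_j$. Summation over $t$ proves (a).

*Proof of (b).* Given $\Pi_0$, the states form a Markov chain under $\bar{\mathsf P}$. So the $t$th term of the chain rule for $K_k$ is the sum of two quantities. One is $\mathcal I(W_t;\Pi_{t-1}\mid\Pi_0,W_{t-1})$. The other is the mean divergence between the two conditional laws of $W_t$ given $(\Pi_0,W_{t-1})$, which is at most $\mathcal I(X_t;W_{t-1}\mid\Pi_0)$. Each is at most $\log(2^M+1)\le2M$.

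*Proof of (c).* Adjoin to $\bar{\mathsf P}$ a Bernoulli$(\epsilon)$ set $\mathcal N$ independent of everything else. Now let $L_t$ be the density of $\mathsf P$ with respect to $\bar{\mathsf P}$ on $\sigma(\mathcal N,\Pi_t)$. Put $\ell_t=L_t/L_{t-1}$ and $\tau=\inf\{t:L_t>2\}$. Since $x\le6H(x)$ for $x\ge2$,
$$\mathsf P(A)\le2\bar{\mathsf P}(A)+\mathsf P(\tau\le k)\le2\bar{\mathsf P}(A)+6\,\bar{\mathsf E}H(L_{k\wedge\tau}).$$
Moreover
$$\bar{\mathsf E}H(L_{k\wedge\tau})=\sum_{t\le k}\bar{\mathsf E}[L_{t-1}H(\ell_t);\tau\ge t]\le2\sum_{t\le k}\bar{\mathsf E}H(\ell_t).$$
Given $\Pi_{t-1}$, the mean of $H(\ell_t)$ equals $\mathcal I(\mathcal N;W)$ in a one-step experiment. In that experiment $\mathcal N$ has its prior law, one data vector is drawn with affected set $\mathcal N$, and $W$ is the updated state. Let $w_{\mathcal A}$ be the law of $W$ when the affected set is $\mathcal A$. The membership indicators are independent, so
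$$\mathcal I(\mathcal N;W)\le\sum_n\mathcal I\big(\mathbf 1_{\{n\in\mathcal N\}};W\mid\mathcal N\setminus\{n\}\big)\le\frac{\epsilon}{1-\epsilon}\max_{\mathcal A}\sum_{n\notin\mathcal A}\mathrm{KL}(w_{\mathcal A\cup\{n\}}\|w_{\mathcal A}).$$
The last divergence is $EH(\ell^n)$ in the notation of Lemma 1. For $F(x)=x\log(1+x)$ we have $H(\ell)\le2\tilde F(\ell-1)$, so Lemma 1 completes the proof. ∎

The next two lemmas show that $J_k$ grows geometrically. This turns constant factors in Lemma 2 into additive constants in the delay.

**Lemma 3.** *Fix $\eta>0$. Suppose that $y=-\log(\epsilon x)\ge(I+\eta)j$, where $j\ge0$. Then $F_{j+1}(x)\ge(1+c)F_j(x)$.*

*If $j\ge1$, let $\alpha$ minimize $j\psi(\alpha)-\alpha y$ on $[1,2]$. Then*
$$F_j(x)=\vartheta\,e^{j\psi(\alpha)-\alpha y},\qquad c/\sqrt j\le\vartheta\le1 .$$
*In addition $\vartheta\ge c$ if $\alpha=2$, and $\vartheta\le C/[(2-\alpha)\sqrt j]$ if $\alpha<2$.*

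*Proof.* Let $j\ge1$. The function $\psi$ is smooth with $\psi''>0$ near $[1,2]$, and $\psi'(1)=I$. So $\alpha\ge1+c$. Let $S$ be the sum of $j$ independent copies of $\log\Lambda$ under the tilted law $\Lambda^\alpha e^{-\psi(\alpha)}dP$. Then $\vartheta=Ew(S-y)$, where
$$w(v)=\frac{e^{(2-\alpha)v}}{1+e^v}\le\min\{e^{(2-\alpha)v},e^{-(\alpha-1)v}\}\le1 .$$

The Berry–Esseen theorem applies uniformly in $\alpha\in[1,2]$. It shows that $S$ falls in any unit interval with probability at most $C/\sqrt j$. Together with Chebyshev's inequality for small $j$, it also gives a constant $C_0$ such that
$$\Pr(|S-ES|\le C_0)\ge c/\sqrt j,\qquad \Pr(S-ES\le C_0)\ge c .$$
If $\alpha<2$, then $y=ES$. If $\alpha=2$, then $y\ge ES$ and $w$ is decreasing. This gives the lower bounds on $\vartheta$. The upper bound for $\alpha<2$ follows by summing over unit intervals.

The same summation shows that $\{S-y>C_1\}$ contributes at most $Ce^{-cC_1}/\sqrt j$ to $\vartheta$. For a large constant $C_1$, at least half of $F_j(x)=E\omega(xZ_j)$ therefore comes from $\{xZ_j\le e^{C_1}\}$. This also holds for $j=0$.

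The ratio $E_P\omega(z\Lambda)/\omega(z)$ exceeds $1$ for $z>0$, by strict convexity. It is continuous and tends to $1+\chi^2$ as $z\to0$. So it is bounded away from $1$ on $(0,e^{C_1}]$, which proves the first claim. ∎

**Lemma 4.** *Under (3.3), $\rho>0$ and $k_*\sim\rho\log N$. For some $\eta>0$ and all large $N$,*
$$(1+c)J_k\le J_{k+1}\le CJ_k,\qquad1\le k\le(\rho+\eta)\log N .$$

*Proof.* The numerator in (3.4) is negative at $\alpha=1$. At $\alpha=2$ it equals $d_1+(1-2\kappa)(1-m)>0$. Hence $b>0$, the maximum is attained, and $\rho>0$. The numerator is less than $(\alpha-1)b$ and $\psi(\alpha)\ge(\alpha-1)I$, so $\rho I<b$. Choose $\eta$ with $(\rho+\eta)(I+\eta)<b-\eta$.

Let $z=u_0^{-1}\int_0^{u_0}\lambda=N^{\kappa(1-m)+o(1)}$ and $u_1=u_0N^{-\eta}$. Jensen's inequality, (A.1), (A.2) and (A.4) give, uniformly in $k$,
$$Nu_0F_{k-1}(z)\le J_k\le N^{m+o(1)}F_{k-1}(z), \tag{A.9}$$
$$N\int_0^{u_1}F_{k-1}(\lambda)\le Nu_0F_{k-1}(z)\,N^{-\eta(1-2\kappa)+o(1)}=o(J_k).$$

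For $p\ge u_1$ we have $-\log(\epsilon\lambda(p))\ge(b-\eta)\log N$. So Lemma 3 applies to $x=\lambda(p)$ and $j=k-1$. The factor before the integral in (3.1) is at most $N$, whence $J_{k+1}\ge(1+c)[1-o(1)]J_k$. The bound $J_{k+1}\le CJ_k$ follows from (A.1).

For $k\sim t\log N$ with $0<t<\rho+\eta$, Lemma 3 and (A.9) give
$$\frac{\log J_k}{\log N}\to m+\min_{1\le\alpha\le2}[t\psi(\alpha)-\alpha b].$$
The limit is below $\zeta$ for $t<\rho$ and above $\zeta$ for $t>\rho$. As $J_k$ is nondecreasing, $k_*\sim\rho\log N$. ∎

**Proof of Theorem 1.** Given an integer $k\le\sqrt\gamma$, there is a $\nu$ with
$$P_\infty(T<\nu+k\mid T\ge\nu)\le k/\gamma$$
(Lai, 1995). Otherwise $P_\infty(T>jk)<(1-k/\gamma)^j$ for all $j\ge1$, which would give $E_\infty T<\gamma$. All the values of $k$ used below satisfy $k\le\sqrt\gamma$ for large $N$. Condition and relabel as before, and let $A_i$ be the event of stopping within $i$ steps.

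We use $\mathsf P$ and $\bar{\mathsf P}$ with $(1+1/\log N)\epsilon$ in place of $\epsilon$. This multiplies each $J_j$ by at most $4$. By Chebyshev's inequality, $\mathsf P(\#\mathcal N<V)\le2V^{-1}\log^2N$. Therefore
$$D_N^{(V)}(T)\ge k-\sum_{i=1}^{k-1}\mathsf P(A_i)-2kV^{-1}\log^2N. \tag{A.10}$$

For fixed $\alpha\in(1,2]$, dominated convergence gives
$$E_P[1+\epsilon(\Lambda-1)]^\alpha=1+[1+o(1)]\,\alpha(\alpha-1)\epsilon^2\chi^2/2 .$$
By Hölder's inequality,
$$\log\bar{\mathsf P}(A_k)\le-\frac{\alpha-1}\alpha\Big\{\log\frac\gamma k-[1+o(1)]\frac{\alpha kN\epsilon^2\chi^2}2\Big\}.$$
So $\bar{\mathsf P}(A_k)\le e^{-ch}$ in each of two situations:

- $kN\epsilon^2=o(h)$, on taking $\alpha=2$;
- $\zeta>0$ and $k\le(1-\eta)2h/(N\epsilon^2\chi^2)$, on taking $\alpha=1+\eta$.

In either situation, data processing gives
$$\mathsf P(A_i)\le C(K_i+1)/h,\qquad i\le k. \tag{A.11}$$

*Part (a).* Take $k=k_*$. Since $d_1>0$, we have $kN\epsilon^2=o(h)$. Lemmas 2(a) and 4 give $K_i\le CJ_i$ and $\sum_{i<k_*}J_i\le Ch$. Also $k_*=O(\log N)=O(h)$. So by (A.11) the sum in (A.10) is bounded, and the last term of (A.10) tends to zero.

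*Part (d).* Here $\zeta>0$. Fix a set $\mathcal A$ of size $V$, and take $k=\lfloor(1-\eta)h/(VI)\rfloor$. By the law of large numbers, the log likelihood ratio of the first $k$ steps is at most $(1-\eta/2)h$ with $\mathsf P_{\mathcal A}$-probability tending to one. Hence $\mathsf P_{\mathcal A}(A_k)\le o(1)+ke^{-\eta h/2}\to0$, and the delay is at least $[1-o(1)]k$. Let $\eta\downarrow0$.

*Parts (b) and (c).* For (b), assume $d>0$ and take $k=\lfloor N^{d-\eta}\rfloor$ with $\eta<d$. For (c), take $k=\lfloor(1-\eta)2h/(N\epsilon^2\chi^2)\rfloor$. In both cases (A.11) holds and $k\le N^{d_2-c}$.

If $d_2=\zeta+\beta-1$, which cannot occur in (c), then (b) follows from (d). Otherwise, by (A.10), it suffices to show that $\mathsf P(A_k)\to0$. Since $F_j(x)\le\epsilon x$, (A.2) and (A.4) bound both $J_j$ and $\epsilon\,\Gamma(x\log(1+x))$ by $N^{m-b+o(1)}$, uniformly in $j$.

Case 1: $d_2=\zeta-m$. Then $m<1$, and Lemma 2(b) gives $K_k=o(h)$. Apply (A.11).

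Case 2: $d_2=(\zeta+b-m)/2$. Lemma 2(a) gives $K_k\le k^2N^{m-b+o(1)}=o(h)$. Apply (A.11).

Case 3: $d_2=b-m$. Lemma 2(c) gives $\mathsf P(A_k)\le2e^{-ch}+kN^{m-b+o(1)}\to0$.

Letting $\eta\downarrow0$ completes the proof. ∎

## Appendix B. Proof of Theorem 2

**Memory.** Consider a screening test of age $j$ that has not raised the alarm (4.1). Its list has at most $\Theta_j$ members. For $0<x\le1$, the panel has at most $x^{-\Theta_j}(1+x)^r$ subsets of size at most $\Theta_j$. Taking $x=u\varrho^j$ shows that the list can be coded in $C\Theta_j[\log(e/u)+j]$ bits.

Write $a^n$ and $\lfloor S_j^n\rfloor$ in unary, and the fractional part of $S^n_j$ in $j$ bits. By (4.1), these values need the same order of space. The panel is specified by $O(\log N)$ bits. One test of each age is running, so together they use at most
$$Cru\log(e/u)+Ch'\log^4N\le Cc_0M_0+o(M_0)$$
bits. We choose $c_0$ so that this is at most $M_0/2$.

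At any time, $O(\log^3N)$ pooled and watch-list tests are running. Each needs $O(B\log N)$ bits, for a total of $o(M_0)$.

**Average run length.** Suppose there is no change. We show that each alarm event has probability at most $e^{-h'}$.

Since $p\lambda(p)\le1$, a listed stream has $(a^n+\log u)^+\le\log(u/p^n_s)$. The contribution $Y$ of a panel stream to the left side of (4.1) therefore satisfies
$$Ee^{Y/2}\le1+\sqrt e\,\varrho^j\int_0^u\sqrt{u/p}\,dp\le1+4u\varrho^j .$$
By Markov's inequality, (4.1) has probability at most $\exp(4ru\varrho^j-\Theta_j/2)=e^{-h'}$.

Let $L=\prod_{i=0}^j\Lambda(X^n_{s+i})$. Then $0\le\sigma^n\le\min(1,\theta L)$, so $E_P(\sigma^n)^2\le\theta E_P(L\sigma^n)=\theta\mu_1$. Bernstein's inequality bounds the probability of (4.2) by $e^{-h'}$ for each $j$ and $\theta$.

For the pooled and watch-list tests, the exponential of the total has mean at most one, and Markov's inequality applies.

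The tests launched at one time have at most $N^2$ alarm events in all. Thus $P_\infty(T_u\le t)\le t/(N\gamma)$. Taking $t=\lceil2\gamma\rceil$ gives $E_\infty T_u\ge\gamma$ for large $N$.

**From power to delay.** Suppose that a test is launched every $k'$ steps. Suppose also that, when launched at or after $\nu$, it raises an alarm within $k$ steps with probability at least $1-\delta$, for every $\mathcal N$ with $\#\mathcal N\ge V$. Launches on disjoint windows are independent of each other and of the past. Hence
$$D_N^{(V)}(T_u)\le\frac{k+k'-1}{1-\delta}. \tag{B.1}$$

**Proof of (a).** Consider a screening test at age $j=k-1$, with $\theta=\epsilon$. For an affected panel stream, let
$$G=\{\Lambda(X^n_s)\ge1,\ S_i^n\ge0\text{ for all }i\le j\},$$
where the sums $S_i^n$ are now defined whether or not the stream is listed.

We first check that $Q(G)\ge c$, uniformly in $j$. The random walk with increments $\log\Lambda$ has drift $I>0$ under $Q$. So for some $C_0$ it stays above $-C_0$ with probability at least $1/2$. With positive probability, the first $\lceil(C_0+1)/I\rceil$ increments are each at least $I$. If this happens and the subsequent walk stays above $-C_0$, then every $S_i^n$ is nonnegative, because the rounding errors total at most $1$. Independently, $\Lambda(X_s^n)\ge1$ has positive probability.

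Since $a^n+S_j^n\ge\log L-2$,
$$\sigma^n\ge e^{-2}\,\mathbf 1_G\cdot\frac{\epsilon L}{1+\epsilon L}\mathbf 1_{\{p_s^n\le u\}} .$$
The two random factors on the right are nonincreasing functions of the independent p-values $p^n_s,\dots,p^n_{s+j}$. So are $\sigma^n$ and $L$. By the inequality of Harris (1960), two such functions are nonnegatively correlated. Therefore
$$\epsilon\mu_1\ge c\,E_P[\omega(\epsilon L);\,p_s^n\le u]=c\int_0^uF_{k-1}(\lambda). \tag{B.2}$$
Also $\sigma^n>0$ implies $L\ge1$. The same inequality then gives
$$\mu_0=E_Q(\sigma^n/L)\le E_Q(\sigma^nL^{-1/2})\le\mu_1E_QL^{-1/2}\le\varrho\mu_1. \tag{B.3}$$

If $u$ attains the maximum defining $J_k$, or a fixed fraction of it, then (B.2) gives $r\epsilon\mu_1\ge cJ_k$. By Lemma 4 and $h'\le3h$, for any constant $C_1$ we can take $k=k_*+O(1)$ and such a $u$ so that
$$r\epsilon\mu_1\ge C_1h'.$$

Let $v$ be the number of affected streams in the panel. The map defining the panel sends two distinct streams to a uniformly distributed pair of distinct residues. Hence $\operatorname{Var}v\le Ev$, and $Ev\ge r\epsilon/2$. So $v\ge r\epsilon/4$, except with probability at most $8/(r\epsilon)\le C/h$.

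Given such a panel, (B.3) shows that the left side of (4.2) has mean at least $(1-\varrho)v\mu_1$. Its variance is at most $r\epsilon\mu_1+v\mu_1\le5v\mu_1$. For $C_1$ large, the threshold in (4.2) is at most half the mean. By Chebyshev's inequality the test fails with probability $O(1/h)$. Since $k=O(h)$, (B.1) with $k'=1$ gives $D_N^{(V)}(T_u)\le k_*+O(1)$.

**Rounding in the other tests.** Each sum has at most $Nk\le\Omega$ terms, so rounding changes it by at most $1$. A summand of a pooled test, or a summand from an affected stream, is replaced by $-\infty$ with probability at most $Ce^{-\Omega}$. We may therefore ignore such replacements.

**Power of the pooled test.** Let $k\in\mathcal K$ satisfy
$$k\ge(1+\eta)\frac{2h'}{N\epsilon^2\chi^2}. \tag{B.4}$$
Then $\theta_k\le\epsilon/\sqrt{1+\eta}\to0$. For $Y=\log[1+\theta_k(\Lambda-1)]$, dominated convergence gives
$$E_PY\sim-\theta_k^2\chi^2/2,\qquad E_QY\sim\theta_k\chi^2 .$$
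Since $\log^2(1+x)\le C\min(x^2,|x|)$ for $x\ge-1/2$, we also have $E_PY^2\le C\theta_k^2$ and $E_QY^2\le C\theta_k$.

Put $\Xi=k\theta_k\chi^2\,\#\mathcal N\ge2h'\sqrt{1+\eta}$. Before rounding, the total has mean at least $[1-o(1)]\Xi-[1+o(1)]h'$ and variance at most $C\Xi$. The mean exceeds $h'+1$ by at least $c\,\Xi$, so the power tends to one. With (B.1), and $h'\sim h$ for $\zeta>0$, this proves (c).

If $d_1<0$, then $k=1$ satisfies (B.4) and the delay tends to $1$. If $d=\max(d_1,0)$, a window $k\sim N^{d+\eta}$ satisfies (B.4), which proves (b) in this case.

**Power of the watch-list test.** An affected stream is flagged in a given round with probability
$$\pi=\int_0^{B/(4N)}\lambda=N^{-(1-\kappa)(1-m)+o(1)},\qquad\text{so that}\quad V\pi=N^{m-b+o(1)} .$$
It passes, independently of being flagged, with probability tending to one.

The probability that some unaffected stream ever passes is at most $RNe^{-lI/2}\to0$. The probability that more than $B/2$ unaffected streams are flagged in some round is at most $Re^{-B/12}\to0$. We discard both events. The watch list then contains only affected streams.

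If more than $B$ streams are flagged in some round, then at least $B/2$ affected streams are followed in the first such round. Except with probability $o(1)$, at least $B/4$ of them pass.

If no such round occurs, the final list has size $\min(B,Z)$. Here $Z$ counts the affected streams that are flagged and pass in some round. It is binomial, with at least $V$ trials and success probability at least $1-e^{-R\pi/2}$.

So if $RV\pi\to\infty$, then with probability tending to one the list has at least
$$n_*=[1-o(1)]\min\{B/4,\ V(1-e^{-R\pi/2})\}$$
members. At least $k(1-1/\log N)$ steps remain. By the law of large numbers, the power tends to one provided also that $\liminf kn_*I/h'>1$.

If $d=\max(d_2,0)$, take $k\sim N^{d+\eta}$. Then $RV\pi=kN^{m-b+o(1)}\to\infty$, and
$$kn_*\ge N^{o(1)}\min\{kN^m,\ kN^{1-\beta},\ k^2N^{m-b}\}\ge N^{\zeta+\eta+o(1)} .$$
With (B.1), this completes (b).

Under the conditions of (d), take $k\sim(1+\eta)h/(VI)$. Then $B/V\to\infty$ and $R\pi\to\infty$, so $n_*\sim V$. Also $h'\sim h$. Apply (B.1) and let $\eta\downarrow0$. ∎

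## Appendix C. Proofs of the corollaries

**Proof of Corollary 1.** (a) Condition (3.3) holds at $m=1$ and for $m$ close to $1$. The identity
$$\alpha b-m=\alpha\beta-1+(1-\alpha\kappa)(1-m)$$
shows that $\rho$ is strictly larger for such $m<1$ than at $m=1$. Since $D^*_M$ is nonincreasing in $M$, the first claim follows from Theorems 1(a) and 2(a).

For $M=\infty$, (3.2) becomes $J_k^\infty=NF_k(1)$. If $M\ge cN$, the choice $u=1$ gives $J_k\ge cJ_k^\infty$. By Lemma 4, $k_*$ then exceeds its unrestricted value by $O(1)$.

Suppose that $M/N\to0$ along a subsequence. By increasing $M$ we may also suppose that $m=1$. By (A.1), uniformly in $k$,
$$\frac{J_k}{J_k^\infty}\le\max_{0<u\le1}\ \min\Big(1,\frac M{Nu}\Big)\int_0^u(1+\lambda^2)\to0 .$$
Since $J^\infty_{k+1}\le CJ^\infty_k$, the difference between the two values of $k_*$ tends to infinity.

(b) For $m>m_*$, use Theorems 1(d) and 2(d). For $m<m_*$, the identity $b-m=\beta-1+(1-\kappa)(1-m)$ gives $d_2>\zeta+\beta-1$. Also $d_1>\zeta+\beta-1$. Now use Theorems 1(b) and 2(b). ∎

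**Proof of Corollary 2.** Here $\psi(\alpha)=\alpha(\alpha-1)\Delta^2/2$. The maximum in (3.4) is attained at
$$\alpha=\min\Big\{2,\ \big[1-\sqrt{1-\beta/(m-\zeta)}\big]^{-1}\Big\},$$
which gives the first formula.

Let $z_u=\exp(|\Delta|\sqrt{2\log(1/u)})$. By Mills' ratio, $\int_0^u\lambda^\alpha\asymp uz_u^\alpha$ for $\alpha=1,2$, uniformly in $u\in(0,1]$. Jensen's inequality and (A.1) then give $\int_0^uF(\lambda)\asymp uF(z_u)$, uniformly over admissible $F$.

The ratio $F(z)/z$ is nondecreasing, and $z_u/\log(e/u)\le Cz_{u_0}/\log(e/u_0)$ for $u\ge u_0$. So $u_0$ attains a fixed fraction of the maximum in (3.1), for all $k$ and $\epsilon$. By the proof of Theorem 2(a), $T_{u_0}$ has delay at most $k_*+O(1)$.

Moreover $J_k\asymp he^aF_{k-1}(z_{u_0})$ and $\epsilon z_{u_0}\asymp e^{-y}$. By Lemma 4, it suffices to check that $J_k\asymp h$ when $k$ is the stated expression rounded to an integer.

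If $\beta<\frac34(m-\zeta)$, Lemma 3 applies with $\alpha=2$ and gives $J_k\asymp h\exp(a+k\Delta^2-2y)\asymp h$.

If $\beta>\frac34(m-\zeta)$, put $s=k\Delta^2/2$. The minimizer $\alpha=(s+y)/(2s)+o(1)$ stays in a compact subset of $(1,2)$, and $(s+y)^2/(4s)=a'+O(1)$. Lemma 3 gives $J_k\asymp he^{a-a'}/\sqrt{\log N}=h$. ∎
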